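# Measurement Bounds for Global Recovery by Correntropy Based Hard Thresholding with the Spectral Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far the recovery theorem of Yang, Feng and Suykens for correntropy based iterative hard thresholding can be improved. That theorem uses the step-size $\|A\|_2^{-2}$ and gives convergence from every initial guess, but its hypothesis forces at least $5mn/6$ measurements of an $m\times n$ matrix. Let the rank $R$ satisfy $2R\le m\le n$. We prove that, with this step-size, every operator with finite restricted condition number $\kappa$ and at most $\frac14\kappa^{-2/3}n(m^2R)^{1/3}$ measurements has a spurious fixed point for some target, even without noise. For Gaussian operators, with high probability, the order $n(m^2R)^{1/3}$ is both necessary and sufficient for noiseless recovery of every target from every initial guess. For square matrices, this order is $n^{5/3}R^{1/3}$. We also show that the constant $6/5$ in the original hypothesis can be raised to any number below three if the scale parameter is large enough, and cannot be raised to three.

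**Keywords:** affine rank minimization; iterative hard thresholding; correntropy; spurious fixed points; lower bounds

## 1. Introduction

Recovering a low rank matrix from linear measurements is a basic task in imaging, system identification and collaborative filtering [1]. One observes

$$b=\mathcal A(X^*)+\epsilon\in\mathbb R^p,\qquad X^*\in\mathbb R^{m\times n},\quad \operatorname{rank}(X^*)\le R, \tag{1}$$

where $\mathcal A$ is linear, with matrix $A\in\mathbb R^{p\times mn}$, and $\epsilon$ is noise. Throughout, $2R\le m\le n$, and $S_r$ is the set of matrices of rank at most $r$. We denote by $\nu$ and $\mu$ the minimum and the maximum of $\|\mathcal A(Z)\|$ over $Z\in S_{2R}$ with $\|Z\|_F=1$. The restricted condition number is $\kappa=\mu^2/\nu^2$.

Ref. [2] proposed to solve (1) by gradient steps on the correntropy-induced loss, followed by hard thresholding. Its Theorem 1 states that, with the step-size $\|A\|_2^{-2}$, the iterates converge linearly from every initial guess, up to the noise level, provided that

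$$\|A\|_2^2\le\tfrac65\nu^2. \tag{2}$$

This step-size is attractive because it is computable, whereas $\nu$ and $\mu$ are usually unknown. However, (2) is very restrictive. Each of the $mn$ matrix units has rank one, so

$$p\|A\|_2^2\ge\|A\|_F^2\ge mn\,\nu^2. \tag{3}$$

Hence (2) forces $p\ge5mn/6$, although $O(nR)$ Gaussian measurements determine $X^*$ stably [3]. One may hope that a better analysis of the same algorithm closes this gap. We show that it cannot, and that the answer lies at an intermediate power. Our contributions are as follows:

- In Section 4.1, we prove the main result. For every operator with $\nu>0$ and $p\le\frac14\kappa^{-2/3}n(m^2R)^{1/3}$, some noiseless problem has a spurious fixed point. No randomness is assumed, and the result also holds for the least squares loss.
- In Sections 4.2 and 4.3, we show that this order is attained. For Gaussian operators, noiseless recovery of all targets from all initial guesses has its threshold at order $n(m^2R)^{1/3}$.
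- In Section 5, we show that the sufficient condition of Section 4.2 is sharp. In particular, the supremum of the constants that can replace $6/5$, with a suitable scale parameter, is three. At three, even adaptive step-sizes up to $3\|A\|_2^{-2}$ can fail.

The rest of the paper is arranged as follows. Section 2 discusses earlier work, and Section 3 recalls the algorithm. Section 4 contains the analysis, Section 5 gives the extremal examples, and Section 6 concludes.

## 2. Related Work and Discussions

Iterative hard thresholding with an operator normalized by its spectral norm goes back to [4] in the sparse case. For low rank matrices and the least squares loss, Refs. [5,6] proved linear convergence when the inverse step-size $\alpha$ satisfies $\mu^2\le\alpha<2\nu^2$. With $\alpha=\|A\|_2^2$, this still requires $p>mn/2$ by (3).

Ref. [7] went further, and proved global linear convergence of projected gradient descent for $\kappa<3$ with a suitable step-size. It is the closest earlier work on the positive side. For a fixed loss and noiseless data, the convergence statement of our Theorem 2 should be credited to it. We give a separate proof because the loss of [2] changes at every iteration, and we need an explicit rate to absorb this change. Our proof also covers noise.

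*Existing Results on Spurious Solutions*

The value $\kappa=3$ is the threshold for spurious local minima of the factorized problem [8–10]. Our Lemma 4 is a version, for approximate projections, of the kind of inequality used in [9]. The first example in Section 5 is a variant of the examples in these works.

These counterexamples are specially designed operators, and they do not show that a given well-conditioned operator has a spurious solution. Fixed points for Gaussian operators were studied in [11] for sparse recovery and in [12] for phase retrieval, in both cases to obtain sufficient conditions. To our knowledge, no lower bound of larger order than $nR$ was known for low rank hard thresholding with the spectral step-size.

The difficulty is that, for $\kappa<3$, the fixed points we need are not local minimizers, so they cannot be found by minimizing the loss. We therefore choose the error $X^*-X$ first, as the minimizer of an auxiliary problem of rank $2R$. We then split it into a target and a fixed point by a Schur complement.

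## 3. The Algorithm and the Recovery Property

We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $\|\cdot\|$ for the Euclidean norm, and $s_i(\cdot)$ for the $i$-th largest singular value. The correntropy-induced risk with scale $\sigma$ is

$$\ell_\sigma(X)=\frac{\sigma^2}{2}\sum_{i=1}^p\left(1-e^{-r_i^2/\sigma^2}\right),\qquad r=\mathcal A(X)-b.$$

Its gradient is $\mathcal A^*(\psi_\sigma(r))$, where $\psi_\sigma(t)=te^{-t^2/\sigma^2}$ acts entrywise. The method analyzed in [2], including its rule for the scale, is the following.

> **Algorithm 1** Correntropy based hard thresholding [2].
>
> **Input:** $\mathcal A$, $b$, $R$, $X^{(0)}$, $\alpha>0$, $\beta\in[0.988,1)$, $\hat\sigma>0$.
>
> **For** $k=0,1,\dots$
> 1. Set $r=\mathcal A(X^{(k)})-b$ and $\sigma=\max\{\|r\|/\sqrt{2(1-\beta)},\ \hat\sigma\}$.
> 2. Set $Y=X^{(k)}-\alpha^{-1}\mathcal A^*(\psi_\sigma(r))$.
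> 3. Let $X^{(k+1)}$ be a best rank-$R$ approximation of $Y$.

Taking $\psi_\sigma(t)=t$ gives the least squares version. Unless stated otherwise, $\beta$ and $\hat\sigma$ are arbitrary.

**Definition 1.** *Algorithm 1 has the* global recovery property *if, for every $X^*\in S_R$ and every $X^{(0)}$, its iterates with $b=\mathcal A(X^*)$ converge to $X^*$. A matrix $X\ne X^*$ is a* spurious fixed point *if it is the unique best rank-$R$ approximation of the matrix $Y$ computed from $X$.*

The iteration is continuous near a spurious fixed point. For each $k$, an open set of initial guesses therefore stays near it for $k$ steps. Thus, such a point rules out an error bound $Cq^k\|X^{(0)}-X^*\|_F$ with fixed $C$ and $q<1$, even if the bound is required only for almost every $X^{(0)}$.

## 4. Lower Bound and Recoverability

### 4.1. Spurious Fixed Points

Define

$$\gamma=\max_{U,V}\ \min_{y\in\mathbb R^p}\|\mathcal A^*(y)-UV^T\|_2, \tag{4}$$

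where $U\in\mathbb R^{m\times R}$ and $V\in\mathbb R^{n\times R}$ have orthonormal columns.

**Theorem 1.** *Assume that $\nu>0$. In each of the following cases, there is a matrix $X^*$ of rank $R$ for which Algorithm 1 with $b=\mathcal A(X^*)$ has a spurious fixed point:*

1. *$\gamma>0$ and $\alpha>(1+1/\gamma)\mu^2$;*
2. *$p\le mn/4$ and $\alpha\ge5\mu^2\sqrt{p/(nR)}$;*
3. *$p\le\frac14\kappa^{-2/3}n(m^2R)^{1/3}$ and $\alpha\ge\|A\|_2^2$.*

*The same holds for the least squares version.*

The proof uses three lemmas. The first is an averaging argument in the spirit of the Welch bound [13]. Note that $\nu>0$ implies $p\ge2nR$, because $\mathcal A$ is then injective on the matrices supported on the first $2R$ rows.

**Lemma 1.** *If $2nR\le p\le mn/4$, then $\gamma\ge\frac27\sqrt{nR/p}$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto the range of $\mathcal A^*$. For independent Haar distributed $U$ and $V$, the vectorization of $W=UV^T$ has second moment matrix $\frac R{mn}I$. We can therefore fix $U,V$ with $\|\Pi W\|_F^2\le Rp/(mn)$.

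Suppose that $W+E$ lies in the range of $\mathcal A^*$, and put $e=\|E\|_2$. Then

$$R(1-e)\le\langle W+E,W\rangle=\langle W+E,\Pi W\rangle\le\left(\sqrt R+e\sqrt m\right)\sqrt{\frac{Rp}{mn}}.$$

Dividing by $R$ and using the bounds on $p$, we get

$$\frac12\le e\left(1+\sqrt{\frac p{nR}}\right)\le e\left(1+\frac1{\sqrt2}\right)\sqrt{\frac p{nR}}.$$

Since $2+\sqrt2<7/2$, the claim follows. □

The second lemma is a standard optimality condition; see, e.g., [14].

**Lemma 2.** *Let $F$ be differentiable, with $F(Z+S)\le F(Z)+\langle\nabla F(Z),S\rangle+\frac{\mu^2}2\|S\|_F^2$ for all $Z$ and all $S\in S_2$. If $D$ minimizes $F$ over $S_{2R}$ and $G=\nabla F(D)$, then*

$$D^TG=0,\qquad GD^T=0,\qquad \|G\|_2\le\mu^2s_{2R}(D).$$

**Proof.** The equalities follow by differentiating along $D(I+tM)$ and $(I+tM)D$ for arbitrary square matrices $M$. Let $Z_0$ be the $2R$-th term of the SVD of $D$, possibly zero, and let $Z_1$ be the leading term of the SVD of $G$. Then $Z_0$ is orthogonal to both $G$ and $Z_1$, and $D-Z_0-Z_1/\mu^2\in S_{2R}$. Minimality gives

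$$0\le\frac{\mu^2}2\|Z_0\|_F^2-\frac1{2\mu^2}\|Z_1\|_F^2,$$

which is the required inequality. □

**Lemma 3.** *Let $\operatorname{rank}(D)=2R$, let $U,V$ be as in (4), and put $C=U^TDV$. Suppose that $D^TUx=0$ whenever $C^Tx=0$, and that $DVy=0$ whenever $Cy=0$. Then $D=X^*-X$, where $X^*$ and $X$ have rank $R$, the column and row spaces of $X$ lie in those of $D$, and*

$$U^TX=0,\qquad XV=0,\qquad s_R(X)\ge s_{2R}(D).$$

**Proof.** Let $C^+$ be the pseudoinverse of $C$ and $j=\operatorname{rank}(C)$. Put $D_1=DVC^+U^TD$ and $D_2=D-D_1$. The column and row spaces of $D_2$ lie in those of $D$. By the hypothesis,

$$U^TD_2=(I-CC^+)U^TD=0,\qquad D_2V=DV(I-C^+C)=0.$$

It follows that $\operatorname{rank}(D_2)\le2R-\operatorname{rank}(U^TD)\le2R-j$.

Let $-X$ be the sum of the first $R$ terms of the SVD of $D_2$. Then $X^*=D_1+(D_2+X)$ has rank at most $j+(R-j)=R$. Both ranks equal $R$ because $\operatorname{rank}(D)=2R$. Finally, Weyl's inequality gives $s_{2R}(D)\le s_{R+1}(X^*)+s_R(X)=s_R(X)$. □

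**Proof of Theorem 1.** We first treat Case 1. Let $U,V$ attain the maximum in (4). Choose $0<\zeta<\gamma$ so small that

$$1+\frac{1+\zeta}{\gamma-\zeta}<\frac\alpha{\mu^2}. \tag{5}$$

Define the even function $h$ by $h(0)=0$ and $h'(t)=t\max\{e^{-t^2/\hat\sigma^2},1/2\}$. For least squares, take $h(t)=t^2/2$. In both cases, $h'$ is 1-Lipschitz and $h(t)\ge t^2/4$. Put $\phi(Z)=\sum_ih(\mathcal A(Z)_i)$ and, for $\tau>0$,

$$F(Z)=\phi(Z)-\tau\left(\operatorname{tr}(U^TZV)+\zeta\|U^TZV\|_*\right).$$

On $S_{2R}$, we have $F(Z)\ge\frac{\nu^2}4\|Z\|_F^2-\tau(1+\zeta)\sqrt R\|Z\|_F$, and $F(0)=0$. Hence $F$ has a minimizer $D$ on $S_{2R}$, and $\|D\|_F=O(\tau)$. Fix $\tau$ so small that, at the residual $r=-\mathcal A(D)$, the algorithm selects $\sigma=\hat\sigma$ and $\psi_{\hat\sigma}(r)=h'(r)$.

Let $C=U^TDV$, and let $O$ be any orthogonal matrix with $\langle O,C\rangle=\|C\|_*$. Put

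$$W_O=U(I+\zeta O)V^T,\qquad F_O(Z)=\phi(Z)-\tau\langle W_O,Z\rangle.$$

Since $F_O\ge F$, with equality at $D$, the matrix $D$ also minimizes $F_O$ over $S_{2R}$. By Lemma 2, $G_O=\nabla\phi(D)-\tau W_O$ satisfies

$$D^TG_O=0,\qquad G_OD^T=0,\qquad g:=\|G_O\|_2\le\mu^2s_{2R}(D). \tag{6}$$

The gradient $\nabla\phi(D)$ lies in the range of $\mathcal A^*$. The choice of $U,V$ therefore gives

$$g\ge\tau(\gamma-\zeta)>0. \tag{7}$$

In particular, $\operatorname{rank}(D)=2R$.

We next verify the hypothesis of Lemma 3. If $C$ is invertible, there is nothing to check. Otherwise, take any unit vectors $x\in\ker C^T$ and $y\in\ker C$. We can choose $O$ with $Oy=x$, and then $O'=O-2xy^T$ is also admissible. The difference $G_{O'}-G_O$ equals $2\tau\zeta Uxy^TV^T$. Applying (6) to both choices gives $D^TUx=0$ and $DVy=0$.

Lemma 3 now provides a splitting $D=X^*-X$. With $b=\mathcal A(X^*)$, the residual at $X$ is $-\mathcal A(D)$, so the gradient step produces

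$$Y=X+\alpha^{-1}(G_O+\tau W_O).$$

By (6) and Lemma 3, the column and row spaces of $G_O+\tau W_O$ are orthogonal to those of $X$. Moreover, (5)–(7) give

$$\|G_O+\tau W_O\|_2\le g+\tau(1+\zeta)<\frac{\alpha g}{\mu^2}\le\alpha s_{2R}(D)\le\alpha s_R(X).$$

Hence $X$ is the unique best rank-$R$ approximation of $Y$. Since $D\neq0$, it is a spurious fixed point.

In Case 2, Lemma 1 gives

$$1+\frac1\gamma\le1+\frac72\sqrt{\frac p{nR}}<5\sqrt{\frac p{nR}},$$

so Case 1 applies. In Case 3, we have $p\le mn/4$ and $64\kappa^2p^3\le m^2n^3R$. By (3),

$$\alpha\ge\frac{\mu^2mn}{\kappa p}\ge8\mu^2\sqrt{\frac p{nR}},$$

so Case 2 applies. □

If $A$ has orthonormal rows, the least squares version with $\alpha=1$ is the method of alternating projections between $S_R$ and $\{X:\mathcal A(X)=b\}$. Theorem 1 thus gives the same lower bound for that method.

### 4.2. Recoverability with Small Step-Sizes

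We now turn to a condition that allows $\alpha$ to be much larger than $\mu^2$.

**Theorem 2.** *Assume that $\nu>0$, $\alpha\ge\mu^2$ and*

$$\Delta:=1-\frac\alpha2\left(\frac1{\nu^2}-\frac1{\mu^2}\right)>0. \tag{8}$$

*Put $\lambda=\Delta(\nu^2/\alpha)^{3/2}$, and assume that $1-\beta\le\lambda^2/200$. Then, for data (1) and every $X^{(0)}\in S_R$,*

$$\nu\|X^{(k)}-X^*\|_F\le\left(1-\frac{\lambda^2}{80}\right)^k\|\mathcal A(X^{(0)})-b\|+\frac{20}\lambda\|\epsilon\|.$$

An initial guess of any rank enters $S_R$ after one step. If $\alpha=\|A\|_2^2\le K\nu^2$, then $\Delta\ge(3-K)/2$. Hence any $K<3$ can replace $6/5$ in (2), with a different rate and noise constant, when $\beta$ is close enough to one.

The proof relies on the following lemma. In it, $\xi$ measures how far $X$ is from being a best rank-$R$ approximation of $Y$.

**Lemma 4.** *Let $X,X^*\in S_R$, $Y=X+G$ and $\xi^2=\|G\|_F^2-\operatorname{dist}(Y,S_R)^2$. Let $P,Q$ be orthogonal projectors of rank $R$ with $X=PXQ$. Put*

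$$B=(I-P)X^*(I-Q),\qquad T=X-X^*+B.$$

*Then $|\langle G,T\rangle|\le\sqrt2\,\xi\|T\|_F$. If $B\ne0$, then also*

$$\min\left\{\frac{\langle G,B\rangle}{\|B\|_F},\ \|B\|_F\right\}\le\|T\|_F+\xi. \tag{9}$$

**Proof.** Since $PY$ and $YQ$ belong to $S_R$, we have $\|PG\|_F\le\xi$ and $\|GQ\|_F\le\xi$. The first claim follows because $(I-P)T(I-Q)=0$.

Let $\|\cdot\|_{(R)}$ be the Euclidean norm of the $R$ largest singular values, which is an orthogonally invariant norm. Put $\bar X=PYQ$ and $G_\perp=(I-P)G(I-Q)$. The matrix $\bar X+G_\perp$ is the average of $Y$ and $(2P-I)Y(2Q-I)$, so $\|\bar X+G_\perp\|_{(R)}\le\|Y\|_{(R)}$. Also $\xi^2=\xi_1^2+\xi_2^2$, where

$$\xi_1=\|\bar X-X\|_F,\qquad \xi_2^2=\|Y\|_{(R)}^2-\|\bar X\|_F^2\ge0.$$

Let $x_1\ge\dots\ge x_j>0$ be the nonzero singular values of $B$, and let $g_1\ge\dots\ge g_j$ be the largest singular values of $G_\perp$. Let $B'$ and $B''$ have the singular vectors of $B$, with singular values $g_i$ and $\max\{g_i,x_i\}$, respectively. The nonzero singular values of $\bar X+B'$ are among those of $\bar X+G_\perp$. Therefore,

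$$\begin{aligned}
\sum_ig_i^2-\xi_2^2&\le\operatorname{dist}(\bar X+B',S_R)^2\le\operatorname{dist}(\bar X+B'',S_R)^2\\
&\le\|\bar X+B''-X^*\|_F^2\le(\|T\|_F+\xi_1)^2+\sum_i(g_i-x_i)_+^2.
\end{aligned}$$

For $0<t\le1$, we have $(g_i-x_i)_+\le|g_i-tx_i|$. Von Neumann's trace inequality gives $\langle G,B\rangle\le\sum_ig_ix_i$, and hence

$$2t\langle G,B\rangle-t^2\|B\|_F^2\le\sum_i\left(g_i^2-(g_i-tx_i)^2\right)\le(\|T\|_F+\xi)^2.$$

If the minimum $z$ in (9) is positive, take $t=z/\|B\|_F$. The left side is then at least $z^2$. □

**Proof of Theorem 2.** Dividing $\mathcal A$, $b$ and $\hat\sigma$ by $\sqrt\alpha$, we may assume that $\alpha=1$, so that $\nu\le\mu\le1$. Fix an iteration and write $X=X^{(k)}$ and $D=X-X^*$. Let $w=r-\psi_\sigma(r)$. Since $|w_i|\le|r_i|^3/\sigma^2$,

$$\|w\|\le2(1-\beta)\frac{\|r\|_6^3}{\|r\|^2}\le\frac{\lambda^2}{100}\|r\|, \tag{10}$$

with $w=0$ if $r=0$. This is the only use of the assumption on $\beta$.

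Put $\tilde\epsilon=\epsilon+w$ and $\tilde r=\psi_\sigma(r)=\mathcal A(D)-\tilde\epsilon$. We apply Lemma 4 with $G=-\mathcal A^*(\tilde r)$, and set $\omega=\sqrt2\xi+\|\tilde\epsilon\|$. We claim that

$$\lambda\|\mathcal A(D)\|\le\sqrt{10}\,\omega. \tag{11}$$

Suppose first that $T$ and $B$ are nonzero. They are orthogonal, and $D=T-B$. Their columns lie in the sum of the ranges of $P$ and $X^*$, so their span is contained in $S_{2R}$. Let $M$ be the compression of $\mathcal A^*\mathcal A$ to this span, in the basis $T/\|T\|_F$, $B/\|B\|_F$. Its eigenvalues lie in $[\nu^2,\mu^2]$. Consequently, the diagonal entries of $M^{-1}$ lie in $[1,\nu^{-2}]$, and its off-diagonal entry has modulus at most $\frac12(\nu^{-2}-\mu^{-2})=1-\Delta$.

Define $a=(a_1,a_2)^T$ by

$$(-\|T\|_F,\ \|B\|_F)^T=M^{-1}a. \tag{12}$$

Each $a_i$ differs from the corresponding coordinate of $G$ by at most $\|\tilde\epsilon\|$. Lemma 4 thus gives

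$$|a_1|\le\omega,\qquad\min\{a_2,\|B\|_F\}\le\|T\|_F+\omega.$$

If $a_2<0$, the second row of (12) gives $|a_2|\le\omega$. If $a_2\ge0$, it gives $\|B\|_F\ge a_2-\omega$, and the first row then yields

$$a_2-\omega\le\|T\|_F+\omega\le\nu^{-2}\omega+(1-\Delta)a_2+\omega.$$

In both cases, $|a_2|\le3\omega/(\nu^2\Delta)$. Since $\|\mathcal A(D)\|^2=a^TM^{-1}a\le\|a\|^2/\nu^2$, we obtain (11).

If exactly one of $T,B$ vanishes, the span is a line. The single coordinate of $a$ has modulus $\|\mathcal A(D)\|^2/\|D\|_F$, which lies between $\nu\|\mathcal A(D)\|$ and $\|D\|_F$. By Lemma 4, it is at most $\omega$, and (11) follows again. The case $D=0$ is trivial.

Now put $c=\lambda/\sqrt{20}$. Since $c+1/\sqrt2<1$, Inequality (11) implies

$$c\|\tilde r\|\le\xi+\|\tilde\epsilon\|. \tag{13}$$

Let $S=X^{(k+1)}-X\in S_{2R}$ and $\tilde r^+=\tilde r+\mathcal A(S)$. Because $\mu\le1$,

$$\|\tilde r^+\|^2\le\|\tilde r\|^2-2\langle G,S\rangle+\|S\|_F^2=\|\tilde r\|^2-\xi^2.$$

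By the Cauchy–Schwarz inequality, $\sqrt{1-c^2}\|\tilde r^+\|+c\xi\le\|\tilde r\|$. Together with (13), this gives

$$\|\tilde r^+\|\le\sqrt{1-c^2}\,\|\tilde r\|+\frac c{\sqrt{1-c^2}}\|\tilde\epsilon\|\le\left(1-\frac{\lambda^2}{40}\right)\|r\|+0.23\lambda\|\tilde\epsilon\|.$$

The next residual is $r^+=\tilde r^++w$. By (10),

$$\|r^+\|\le\left(1-\frac{\lambda^2}{80}\right)\|r\|+0.23\lambda\|\epsilon\|.$$

Iterating, and using $\nu\|D\|_F\le\|r\|+\|\epsilon\|$, proves the theorem. □

### 4.3. The Threshold for Gaussian Operators

For Gaussian operators, the two theorems match up to a constant, with no further condition on $\beta$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $A$ have independent $N(0,1/p)$ entries, and let $\alpha=\|A\|_2^2$. With probability at least $1-4e^{-nR/2}$:*

1. *if $p\le c_0n(m^2R)^{1/3}$, Algorithm 1 does not have the global recovery property;*
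2. *if $p\ge C_0n(m^2R)^{1/3}$, it has the global recovery property, and the convergence is linear.*

**Proof.** Put $\delta=\sqrt{nR/p}$, and work on the event of Proposition A1.

For the first assertion, if $\nu=0$, two distinct matrices in $S_R$ give the same data, and recovery is impossible. Otherwise $p\ge2nR$, so $\mu\le1+C_1$. Moreover,

$$\alpha\ge\frac{mn}{49p}\ge\frac{c_0^{-3/2}}{49}\sqrt{\frac p{nR}}.$$

For small $c_0$, Case 2 of Theorem 1 applies.

For the second assertion, take $C_0\ge1$ and put $\theta=\min\{1,p/(mn)\}$. If $p\ge mn$, then $\delta\le C_0^{-1/2}$ and $p^{-1/3}\le C_0^{-1/3}$. If $p<mn$, then $p^{-1/3}\le\delta\le C_0^{-3/2}\theta$. In both cases,

$$\delta+p^{-1/3}\le2C_0^{-1/3}\theta,\qquad\alpha\le9/\theta.$$

For large $C_0$, it follows that $\nu\ge1/2$ and $1-\Delta=O(\delta/\theta)\le1/2$. Hence $\lambda^2\ge\theta^3/(4\cdot36^3)$.

Without noise, every residual after the first step has the form $\mathcal A(Z)$ with $Z\in S_{2R}$. Proposition A1 therefore gives

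$$\|r\|_6^3\le\left(4C_1C_0^{-1/3}\theta\right)^3\|r\|^3.$$

For large $C_0$, Inequality (10) holds for every admissible $\beta$, and the proof of Theorem 2 applies. □

## 5. Extremal Examples

This section shows that Condition (8) and the constant three cannot be improved.

**Theorem 4.**

1. *Let $0<\nu<\mu$ and $\alpha\ge\mu^2$ violate (8). Then some operator with these constants and $\|A\|_2=\mu$ has a spurious fixed point for a noiseless problem.*
2. *Let $m=n=3R$. There are an operator with $\|A\|_2^2=3\nu^2$, a target and an initial guess for which noiseless recovery fails under every sequence of step-sizes in $(0,3\|A\|_2^{-2}]$, even if chosen adaptively. Ties between diagonal blocks are assumed to be resolved by keeping a whole block.*
3. *Let $R\ge2$, $m=n=2R$ and $K>3$. There are an operator with $\|A\|_2^2=K\nu^2$ and a target for which noiseless recovery with $\alpha=\|A\|_2^2$ fails from $X^{(0)}=0$.*

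**Proof.** For the first assertion, let $E_0$ and $E_1$ be diagonal matrices, each with $R$ entries equal to $R^{-1/2}$, on disjoint supports. Put $a=(\mu^2+\nu^2)/2$ and $d=(\mu^2-\nu^2)/2$. Let $\mathcal A^*\mathcal A$ act as

$$\begin{pmatrix}a&d\\d&a\end{pmatrix}$$

on the span of $E_0,E_1$, and as $\mu^2I$ on its orthogonal complement. The eigenvectors $E_0\pm E_1$ have rank $2R$, so the constants are as required.

Take $X^*=E_0$ and $X=(d/a)E_1$. Rotate $\mathbb R^p$ so that the residual at $X$ has one nonzero entry. Then

$$Y=\frac da E_1+\vartheta\frac{\mu^2\nu^2}{\alpha a}E_0$$

for some $\vartheta\in(0,1)$. The failure of (8) means that $\mu^2\nu^2/\alpha\le d$, so $X$ is a spurious fixed point.

For the second assertion, let $\mathcal A(Z)$ list the entries of $Z-\frac{\operatorname{tr}Z}{3R}I$. Then $\|A\|_2=1$. Also $\nu^2=1/3$, because $(\operatorname{tr}Z)^2\le2R\|Z\|_F^2$ on $S_{2R}$, with equality for orthogonal projectors of rank $2R$.

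Write $[a_0,a_1,a_2]$ for $\operatorname{diag}(a_0I_R,a_1I_R,a_2I_R)$, and let $X^*=[1,0,0]$. We show that the matrices $[0,-s,0]$ and $[0,0,-s]$ with $s>1/2$ form an invariant set. By symmetry, consider $X=[0,-s,0]$. The negative residual is

$$[r_0,r_1,r_2]=\tfrac13[2-s,\ 2s-1,\ -1-s].$$

The negative gradient $[g_0,g_1,g_2]$ has trace zero, and for $j\ne i$,

$$3g_i=2\psi_\sigma(r_i)+\psi_\sigma(r_i+r_j)-\psi_\sigma(r_j).$$

The scale rule gives $0.9\le\psi_\sigma'(t)\le1$ for $|t|\le\max_i|r_i|$. Hence $g_i=\vartheta_ir_i$ with $\vartheta_i\in[0.9,1]$. Furthermore, $g_0-g_2=\psi_\sigma(r_0)-\psi_\sigma(r_2)>0$ and $g_0+g_2=-g_1<0$. Thus $|g_0|<-g_2$.

A step of size $\eta\le3$ produces $[y_0,y_1,y_2]=[\eta g_0,-s+\eta g_1,\eta g_2]$, where

$$|y_0|<-y_2,\qquad y_1+y_2=-s-\eta g_0\le-s+(s-2)_+<0.$$

The retained block is therefore $y_1$ or $y_2$, and it is negative. If $\eta\ge3/2$, then $-y_2\ge0.45(1+s)>1/2$. If $\eta<3/2$, then $-y_1>s-(2s-1)/2=1/2$. This proves the invariance.

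For the third assertion, put

$$Z=\operatorname{diag}(1,1,e,0,\dots,0),\qquad c=\frac{1-1/K}{2+e^2},$$

where $0<e\le1/3$ is so small that $c>1/3$. Let $H(X)=X-c\langle Z,X\rangle Z$. If $\mathcal A^*\mathcal A=H$, then $\|A\|_2=1$ and $\nu^2=1/K$. Take

$$X^*=\operatorname{diag}(1,0,1/e,\dots,1/e,0,\dots,0),$$

with $R-1$ entries equal to $1/e$.

The least squares step from $X$ produces $X^*-tZ$, where $t=c\langle Z,X^*-X\rangle$. Fix $t_-\in(1/2,3c/2)$ and put $J=[t_-,1]$. At $X=0$, we have $t=2c\in J$. Whenever $t\in J$, thresholding keeps the diagonal entries $2,\dots,R+1$, and the next value of $t$ is

$$c\left(1+(1+e^2)t\right)\in[3c/2,\ 1-1/K].$$

This interval lies in the interior of $J$, and the selection of the entries has a uniform margin. Hence there is $\zeta>0$ such that the same entries are kept forever, even if each gradient step is perturbed by a diagonal matrix of Frobenius norm at most $\zeta$. The iterates then stay bounded.

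Finally, let $\mathcal A(X)$ list $N$ copies of the entries of $H^{1/2}(X)/\sqrt N$. Then $r_i^2\le\|r\|^2/N$. At a diagonal iterate, the correntropy step differs from the least squares step by a diagonal matrix of norm at most $2\|r\|/N$. For large $N$, induction shows that this is always at most $\zeta$. The first diagonal entry of every iterate is then zero, whereas that of $X^*$ is one. □

## 6. Concluding Remarks

The recovery theorem of [2] can be improved in two ways, and each has a sharp limit. Its constant $6/5$ can be raised to any number below three, for $\beta$ close enough to one, but not to three. For noiseless Gaussian measurements, its $5mn/6$ measurements can be reduced to order $n(m^2R)^{1/3}$. No family of operators with bounded restricted condition number achieves a smaller order with the same step-size.

Two questions remain open. First, our lower bound weakens as $\kappa$ grows, and we do not know whether the factor $\kappa^{-2/3}$ can be removed. Second, the measurement bounds concern guarantees for all initial guesses, which is the form of the theorem in [2]. They do not show that the algorithm fails on a Gaussian operator when it starts from zero or from a random point.

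## Appendix A. Estimates for Gaussian Operators

**Proposition A1.** *Let $A$ have independent $N(0,1/p)$ entries, and put $\delta=\sqrt{nR/p}$. There is an absolute constant $C_1$ such that, with probability at least $1-4e^{-nR/2}$, every $Z\in S_{2R}$ with $\|Z\|_F=1$ satisfies*

$$\big|\|\mathcal A(Z)\|-1\big|\le C_1\delta,\qquad\|\mathcal A(Z)\|_6\le C_1\left(\delta+p^{-1/3}\right),$$

*and, in addition, $\frac17\sqrt{mn/p}\le\|A\|_2\le1+2\sqrt{mn/p}$.*

**Proof.** Let $\Gamma=\sqrt pA$, and let $\mathcal K$ be the set of vectorized unit matrices in $S_{2R}$. Its Gaussian width satisfies $w(\mathcal K)\le\sqrt{2R}(\sqrt m+\sqrt n)\le3\sqrt{nR}$. The matrix deviation inequality and Chevet's inequality [15] give, for an absolute constant $C$,

$$\mathbb E\sup_{z\in\mathcal K}\big|\|\Gamma z\|-\sqrt p\big|\le Cw(\mathcal K),\qquad\mathbb E\sup_{z\in\mathcal K}\|\Gamma z\|_6\le w(\mathcal K)+(15p)^{1/6}.$$

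Also $\sqrt{mn-1}\le\mathbb E\|\Gamma\|_2\le\sqrt p+\sqrt{mn}$. All three random variables are 1-Lipschitz functions of $\Gamma$. Each of the four relevant one-sided deviations therefore exceeds $\sqrt{nR}$ with probability at most $e^{-nR/2}$. Since $nR\le mn/2$ and $mn\ge4$, the claim follows. □
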